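# A sharp threshold for exceptional families of elements in Gaussian variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and He proved that a variational inequality with an upper semicontinuous, compact convex valued mapping has a solution or an exceptional family of elements, and that a weak coercivity condition rules out the latter. We determine how far this method reaches on Gaussian problems. Let $Q$ be a nonzero closed convex cone, $G$ a standard Gaussian matrix, $g$ a standard Gaussian vector, and $t>0$. The probability that an affine variational inequality on $Q$ with matrix $tI-G$ has an exceptional family lies between $1/2$ and $5/2$ times $\mathbb P(\|P_Qg\|>t)$. Suppose that the norm of $m=\mathbb EP_Qg$ tends to infinity, as it does for self-dual cones of growing dimension. Then no existence theorem has a lower threshold: for $t=\theta\,\mathbb E\|P_Qg\|$ and right-hand side $m$, with probability tending to one, there is exactly one solution if $\theta>1$ and none if $0<\theta<1$. For the orthant, this proves the predicted threshold for existence and uniqueness of a saturated equilibrium in Lotka–Volterra systems with independent centered Gaussian interactions.

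**Keywords** Generalized variational inequality · Exceptional family of elements · Coercivity condition · Random matrix · Phase transition

## 1 Introduction

Let $K$ be a nonempty closed convex subset of $R^n$ and let $F:K\to 2^{R^n}$. A point $x\in K$ solves the variational inequality VI($K,F$) if some $x^*\in F(x)$ satisfies

$$\langle x^*,y-x\rangle\ge0\quad\text{for every }y\in K. \tag{1.1}$$

If $K$ is a cone $Q$ with dual cone $Q^+$, and $F(x)=Mx-b$, then (1.1) is the linear complementarity problem

$$x\in Q,\qquad Mx-b\in Q^+,\qquad\langle Mx-b,x\rangle=0. \tag{1.2}$$

Exceptional families of elements are a standard tool for proving that such problems are solvable (see [3,10,11]). Liu and He [13] extended the method to upper semicontinuous mappings with nonempty compact convex values. They considered two coercivity conditions, $(C_1)$ and the weaker $(C_2)$, each of which excludes exceptional families. We ask how much is gained by passing from $(C_1)$ to $(C_2)$, and how much a still weaker condition could gain.

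We answer these questions for $M=tI-G$, where $t>0$ and $G$ has independent $N(0,1)$ entries. Theorem 3.1 determines the probability of an exceptional family within a factor of five, for every nonzero closed convex cone and every $t$. It shows that $(C_2)$ holds with high probability once $t$ exceeds the Gaussian width of the cone by a large constant. This persists under set-valued perturbations of sublinear growth, and on all closed convex sets with the given recession cone. Theorem 3.2 supplies the matching lower bound for cones whose mean Gaussian projection is large. Below the width, (1.2) with an explicit $b$ has no solution at all, with high probability.

For $Q=R^n_+$, $b=(1,\dots,1)$ and $t=\theta\sqrt n$, each property in the following table has probability tending to one above the stated value of $\theta$, and to zero below it.

| Property | Threshold | Source |
|---|---|---|
| Monotonicity | $\sqrt2$ | classical |
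| Condition $(C_1)$ | $1$ | consequence of [14] |
| Condition $(C_2)$; no exceptional family | $1/\sqrt2$ | this paper |
| Solvability; unique solvability | $1/\sqrt2$ | this paper |

In this case the solutions of (1.2) are, up to scaling, the saturated equilibria of a random Lotka–Volterra system. The value $1/\sqrt2$ was predicted by nonrigorous methods of statistical physics [4,16]. Clenet, Massol and Najim [5] proved existence, uniqueness and global stability for $\theta>\sqrt2$. Existence for $\theta>1$ follows from the work of Montanari and Richard [14]. We know of no earlier proof of the sharp threshold.

The Gaussian width also governs phase transitions in random convex programs [1], but our problems are not monotone near the threshold. We count solutions by the Kac–Rice formula, which was applied to equilibria of random systems in [9,16], and we use a determinant formula of Edelman, Kostlan and Shub [6]. The main new step bounds the whole count, for any cone, by an integral involving one convex function of one variable.

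## 2 Preliminary results

We write $N_K(x)$ for the normal cone of $K$ at $x$. From now on $Q\ne\{0\}$ is a closed convex cone in $R^n$, and $P=P_Q$ is the Euclidean projection onto it. For $x\in Q$,

$$v\in N_Q(x)\iff -v\in Q^+\text{ and }\langle v,x\rangle=0\iff P(x+v)=x. \tag{2.1}$$

The matrix $G_k$ is $k\times k$ with independent $N(0,1)$ entries, $G=G_n$, and $M=tI-G$ with $t>0$. The vector $g$ is standard Gaussian in $R^n$, with density $\varphi$. Put

$$S(t)=\mathbb P(\|Pg\|>t),\qquad \omega=\mathbb E\|Pg\|,\qquad m=\mathbb E\,Pg .$$

We call $\omega$ the Gaussian width of $Q$. The function $\|Pz\|=\operatorname{dist}(z,-Q^+)$ is convex and 1-Lipschitz. Its positive level sets are null sets, so $S$ is continuous on $(0,\infty)$. We shall use Gaussian concentration [12]: if $\xi$ is a 1-Lipschitz function of $g$, then

$$\operatorname{Var}\xi\le1,\qquad \mathbb P\big(\pm(\xi-\mathbb E\xi)\ge s\big)\le e^{-s^2/2}\quad(s\ge0). \tag{2.2}$$

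**Definition 2.1** ([10,13]) An exceptional family for VI($K,F$) with respect to $\widehat x\in R^n$ is a family $\{x_r\}_{r>0}\subset K$ such that $\|x_r\|\to\infty$ as $r\to\infty$ and, whenever $r>\|P_K\widehat x\|$,

$$-y_r+\alpha_r(\widehat x-x_r)\in N_K(x_r)\quad\text{for some }y_r\in F(x_r),\ \alpha_r>0 .$$

The coercivity conditions considered in [13] are the following (see also [3]).

$(C_1)$ For some nonempty bounded $D\subset K$, each $x\in K\setminus D$ admits $y\in D$ with $\inf_{y^*\in F(x)}\langle y^*,x-y\rangle\ge0$.

$(C_2)$ Each $x\in K$ with $\|x-\widehat x\|$ sufficiently large admits $y\in K$ with $\|y-\widehat x\|<\|x-\widehat x\|$ and $\inf_{y^*\in F(x)}\langle y^*,x-y\rangle\ge0$.

**Lemma 2.1** (Alternative) *Let $F$ be upper semicontinuous with nonempty compact convex values. If VI($K,F$) has no solution, then it has an exceptional family with respect to every $\widehat x$. If $(C_2)$ holds at $\widehat x$, then it has no exceptional family with respect to $\widehat x$.*

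*Proof* These are Theorems 3.1 and 3.2 of [13]. □

**Definition 2.2** A real number $\lambda$ is a $Q$-eigenvalue of $G$ if $Gu-\lambda u\in N_Q(u)$ for some unit vector $u\in Q$. The $Q$-eigenvalues form a compact set, whose supremum is denoted by $\Lambda$.

Up to a sign convention, these are the cone-constrained eigenvalues of Seeger [17]. The next proposition is a recession argument of a familiar kind; compare [8, Chap. 2].

**Proposition 2.1** (Recession) *Suppose that $\Lambda<t$. Let $K$ be a nonempty closed convex set with recession cone $Q$. Let $F:K\to2^{R^n}$ be upper semicontinuous with nonempty compact convex values, and assume that*

$$\sup_{y\in F(x)}\|y-Mx\|=o(\|x\|)\quad\text{as }\|x\|\to\infty,\ x\in K. \tag{2.3}$$

*Then $(C_2)$ holds at every $\widehat x$, and the solution set of VI($K,F$) is nonempty and compact.*

*Proof* Fix $\widehat x$. We first show that the points $x\in K$ satisfying

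$$-y^*+\alpha(\widehat x-x)\in N_K(x)\quad\text{for some }y^*\in F(x),\ \alpha\ge0 \tag{2.4}$$

form a bounded set. Otherwise take such $x_j,y_j^*,\alpha_j$ with $\|x_j\|\to\infty$, and fix $x_0\in K$. Testing (2.4) against $x_0-x_j$ gives

$$\alpha_j\langle x_j-\widehat x,x_j-x_0\rangle\le\langle y^*_j,x_0-x_j\rangle=O(\|x_j\|^2),$$

so $\{\alpha_j\}$ is bounded. Along a subsequence, $\alpha_j\to\alpha\ge0$ and $x_j/\|x_j\|\to u\in Q$. The normal vectors in (2.4), divided by $\|x_j\|$, converge to $v=Gu-(t+\alpha)u$. They lie in $-Q^+$ and have nonnegative inner product with $x_j-x_0$. Hence $-v\in Q^+$ and $\langle v,u\rangle\ge0$, which forces $\langle v,u\rangle=0$. Thus $t+\alpha$ is a $Q$-eigenvalue, a contradiction.

Now let $x\in K$ violate (2.4), with $\rho=\|x-\widehat x\|>\operatorname{dist}(\widehat x,K)$. Put $K_\rho=\{y\in K:\|y-\widehat x\|\le\rho\}$. If $x$ admits no $y$ as in $(C_2)$, then by continuity

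$$\max_{y\in K_\rho}\ \min_{y^*\in F(x)}\langle y^*,x-y\rangle\le0 .$$

The minimax theorem gives $y^*\in F(x)$ with $-y^*\in N_{K_\rho}(x)=N_K(x)+R_+(x-\widehat x)$. This is (2.4), a contradiction, so $(C_2)$ holds.

The solution set is nonempty by Lemma 2.1. It is closed because $F$ is upper semicontinuous with compact values, and bounded because solutions satisfy (2.4) with $\alpha=0$. □

Let $p_k$ be the density of the norm of a standard Gaussian vector in $R^k$, and let $S_k$ be its tail:

$$p_k(r)=\frac{r^{k-1}e^{-r^2/2}}{2^{k/2-1}\Gamma(k/2)},\qquad S_k(t)=\int_t^\infty p_k(r)\,dr,\qquad S_0=0 .$$

Suppose that $Q$ is polyhedral. For a face $E$, write $L=\operatorname{span}E$, $k=\dim L$ and $E'=(-Q^+)\cap L^\perp$. The open *cells* $\operatorname{ri}E+\operatorname{ri}E'$ are disjoint and cover $R^n$ up to a null set. On the cell of $E$, the map $P$ is the orthogonal projection onto $L$. The Gaussian measure $\pi_E$ of this cell is the product of the Gaussian measures of $E$ in $L$ and of $E'$ in $L^\perp$. Polar coordinates in $L$ give

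$$\sum_E\pi_E=1,\qquad S(t)=\sum_E\pi_ES_{\dim E}(t). \tag{2.5}$$

A general cone $Q$ will be approximated by the cones $Q_j\subset Q$ generated by the first $j$ terms of a dense sequence in $Q$. Then $P_{Q_j}\to P$ locally uniformly, and the quantities $S(t)$, $\omega$, $m$ of $Q_j$ converge to those of $Q$.

A zero of a map $H$ is called *nondegenerate* if $H$ is differentiable there with invertible derivative. Its *sign* is the sign of $\det DH$.

**Lemma 2.2** (Nondegeneracy) *Let $O\subset R^n$ be open and let $Z\subset O$ be a null set.*

(i) *If $h:O\to R^n$ is locally Lipschitz, then for almost every $b$ all zeros of $h-b$ are nondegenerate and lie outside $Z$.*

(ii) *If $X,Y:O\to R^n$ are locally Lipschitz and $X$ never vanishes, then almost surely the same holds for the zeros of $Y-GX$.*

(iii) *Let continuous maps $H_j$ converge uniformly to $H$ near a nondegenerate zero $z$ of $H$. Then every small ball about $z$ contains a zero of $H_j$ for all large $j$. If the zeros of $H_j$ are nondegenerate, this zero can be chosen with the sign of $z$.*

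*Proof* By Rademacher's theorem and the area formula [7], $h$ maps each of the following into a null set: $Z$, the points of nondifferentiability, and the points where $Dh$ is singular. This proves (i).

For (ii), let $G^1,\dots,G^n$ be the columns of $G$. On the open set $\{X_i\ne0\}$ we have

$$Y-GX=X_i\,(h-G^i),\qquad h=\Big(Y-\sum_{l\ne i}X_lG^l\Big)\Big/X_i .$$

Condition on the columns other than $G^i$, and apply (i).

For (iii), the Brouwer degree of $H$ on a small ball about $z$ equals the sign of $z$. For large $j$, the map $H_j$ has the same degree on that ball. □

By (iii) and Fatou's lemma, upper bounds on expected numbers of zeros pass from the cones $Q_j$ to $Q$.

**Lemma 2.3** (Kac–Rice formula) *Let $\Psi$ be a smooth Gaussian field from an $n$-dimensional Riemannian manifold $U$ to $R^n$. Suppose that each $\Psi(z)$ has mean $e(z)$, has covariance $I$, and is independent of $D\Psi(z)$. Then the expected number of zeros of $\Psi$ is*

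$$\int_U\varphi(e(z))\,\mathbb E|\det D\Psi(z)|\,dz .$$

*If this integral is finite and $U$ is open in $R^n$, then omitting the absolute value gives the expected sum of the signs of the zeros.*

*Proof* This is a special case of the Rice formulas in [2, Chap. 6]. □

For $k\ge2$ and real $c$, define

$$D_k(c,t)=\mathbb E\left|\det\big(\operatorname{diag}(c,1,\dots,1)-t^{-1}G_{k-1}\big)\right| ,$$

and set $D_1(c,t)=|c|$. Put $R_k(t)=S_k(t)/p_k(t)$ and $c_0=2\sqrt{2/\pi}<1.6$.

**Lemma 2.4** (Determinants) *For $k\ge1$ and $t>0$:*

(i) $D_k(1,t)\le1+c_0R_k(t)$;

(ii) $D_k(c,t)\le c+4R_k(t)$ *for* $0\le c\le1$;

(iii) $\mathbb P\big(\det(tI-G_k)<0\big)=S_k(t)/2$.

*Proof* (i) In our notation, the formula of [6] for the expected absolute value of the characteristic polynomial of $G_{k-1}$ is

$$p_k(t)D_k(1,t)=p_k(t)\big(1-S_{k-1}(t)\big)+\sqrt{2/\pi}\;S_{2k-2}(\sqrt2\,t).$$

If a vector in $R^{k-1}\times R^{k-1}$ has norm greater than $\sqrt2\,t$, then one of its two components has norm greater than $t$. Hence $S_{2k-2}(\sqrt2\,t)\le2S_{k-1}(t)\le2S_k(t)$, and (i) follows.

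(ii) We may assume $k\ge2$. The function $D_k(\cdot,t)$ is convex. It is also even, as one sees by changing the sign of the first row. Thus $D_k(0,t)\le D_k(1,t)$. By convexity and (i), it suffices to prove $D_k(0,t)\le4R_k(t)$.

Let $\sigma=t-(k-1)/t=-(\log p_k)'(t)$. If $\sigma\ge0$, then $(\log p_k)''\ge-2$ on $[t,\infty)$. Using the standard estimate $\int_0^\infty e^{-xs-s^2/2}ds\ge1/(1+x)$ for $x\ge0$, we get

$$R_k(t)\ge\int_0^\infty e^{-\sigma s-s^2}ds\ge\frac1{\sigma+\sqrt2}. \tag{2.6}$$

Since $p_k$ is log-concave, $R_k$ is nonincreasing. Therefore $R_k(t)\ge1/\sqrt2$ when $\sigma<0$. So for $\sigma\le1/2$,

$$D_k(0,t)\le1+c_0R_k(t)\le(\tfrac12+\sqrt2+c_0)R_k(t)\le4R_k(t).$$

Let $\sigma>1/2$. The determinant defining $D_k(0,t)$ equals $\sum_{J\ni1}(-t)^{-|J|}\det (G_{k-1})_{JJ}$. Distinct principal minors are orthogonal in $L^2$, and a minor of order $l$ has second moment $l!$. Consequently

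$$D_k(0,t)^2\le\sum_{j=0}^{k-2}\binom{k-2}{j}\frac{(j+1)!}{t^{2j+2}}\le\frac1{t^2}\sum_{j\ge0}(j+1)\Big(\frac{k-1}{t^2}\Big)^j=\frac1{\sigma^2}.$$

By (2.6), $D_k(0,t)\le(1+\sqrt2/\sigma)R_k(t)\le4R_k(t)$.

(iii) Let $h(\lambda)=\det(\lambda I-G_k)$. Almost surely its roots are simple and $h(t)\ne0$. Consider $\Psi(z)=z-G_kz/\|z\|$ on $\{z\in R^k:\|z\|>t\}$.

Write $z=\lambda u$ with $\lambda=\|z\|$. The derivative $D\Psi(z)=I-\lambda^{-1}G_k(I-uu^T)$ is independent of $\Psi(z)$. Its determinant has the law of $\det(I-\lambda^{-1}G_{k-1})$, which has mean $1$. By (i) and Lemma 2.3, the expected sum of the signs of the zeros is $S_k(t)$.

Each real root $\lambda>t$ of $h$ gives two zeros of $\Psi$, and at both of them $\det D\Psi=\lambda^{1-k}h'(\lambda)$. There are no other zeros. Hence the sum of the signs is $2$ if $h(t)<0$, and $0$ if $h(t)>0$. □

## 3 Main results

**Theorem 3.1** *For every closed convex cone $Q\ne\{0\}$ and every $t>0$, we have $\mathbb P(\Lambda=t)=0$ and*

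$$\tfrac12S(t)\le\mathbb P(\Lambda>t)\le\tfrac52S(t). \tag{3.1}$$

*Moreover, the following statements hold almost surely.*

(a) *If $\Lambda>t$, then for all $b,\widehat x\in R^n$ problem (1.2) has an exceptional family with respect to $\widehat x$.*

(b) *If $\Lambda<t$, then every VI($K,F$) as in Proposition 2.1 satisfies $(C_2)$ at every point, has no exceptional family, and has a nonempty compact solution set.*

*In particular, for $t\ge\omega$ the conclusion of* (b) *holds with probability at least $1-\frac52e^{-(t-\omega)^2/2}$.*

*Proof* Statement (b) follows from Proposition 2.1 and Lemma 2.1. The last assertion follows from (3.1) and (2.2).

*The upper bound.* On $O=\{z:Pz\ne0\}$ let

$$H(z)=z-G\frac{Pz}{\|Pz\|}.$$

By (2.1), the positive $Q$-eigenvalues are exactly the values of $\|Pz\|$ at the zeros of $H$. By Lemma 2.2, these zeros are almost surely nondegenerate. Let $J$ be an open interval with positive left endpoint, and let $\nu(J)$ be the number of zeros with $\|Pz\|\in J$. We claim that

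$$\mathbb E\,\nu(J)\le\mathbb P(\|Pg\|\in J)+c_0\int_JS(\lambda)\,d\lambda. \tag{3.2}$$

By approximation we may take $Q$ polyhedral. Almost surely all zeros then lie in open cells. On the cell of a $k$-dimensional face $E$, write $Pz=\lambda u$ with $\lambda=\|Pz\|$, and let $\Pi$ be the orthogonal projection onto $L\cap u^\perp$. Then $H(z)=z-Gu$ is independent of $DH(z)=I-\lambda^{-1}G\Pi$, and $\mathbb E|\det DH(z)|=D_k(1,\lambda)$. By Lemmas 2.3 and 2.4(i), this cell contributes

$$\pi_E\int_Jp_k(\lambda)D_k(1,\lambda)\,d\lambda\le\pi_E\int_J\big(p_k(\lambda)+c_0S_k(\lambda)\big)d\lambda .$$

Summing over the faces and using (2.5) proves (3.2).

Shrinking $J$ to the point $t$ gives $\mathbb P(\Lambda=t)=0$. Taking $J=(t,\infty)$ gives

$$\mathbb P(\Lambda>t)\le S(t)+c_0\int_0^\infty S(t+s)\,ds .$$

The upper bound in (3.1) is trivial if $S(t)>1/2$. Otherwise $S(t)=\overline\Phi(x)$ for some $x\ge0$, where $\overline\Phi$ is the standard normal tail. The Gaussian isoperimetric inequality [12] and the log-concavity of $\overline\Phi$ give

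$$S(t+s)\le\overline\Phi(x+s)\le2S(t)\overline\Phi(s).$$

Since $\int_0^\infty2\overline\Phi=\sqrt{2/\pi}$, we obtain $\mathbb P(\Lambda>t)\le(1+4/\pi)S(t)\le\frac52S(t)$.

*The lower bound.* Let $b$ be a standard Gaussian vector independent of $G$, and put

$$H_b(z)=z-t^{-1}GPz-b,\qquad z\in R^n. \tag{3.3}$$

By (2.1), the relations $x=Pz/t$ and $z=b+Gx$ give a bijection between the zeros of $H_b$ and the solutions of (1.2). By Lemma 2.2(i), the zeros are almost surely nondegenerate. Let $N^+$ be the number of zeros of positive sign. We claim that

$$\mathbb EN^+\le1-S(t)/2. \tag{3.4}$$

Again we may take $Q$ polyhedral. For a face $E$, let $G_L$ be the compression of $G$ to $L$, let $b_L$ be the projection of $b$ onto $L$, and put $x=(tI-G_L)^{-1}b_L$. The cell of $E$ contains at most one zero. It contains one exactly when $x\in\operatorname{ri}E$ and the $L^\perp$-component of $b+Gx$ lies in $\operatorname{ri}E'$. The sign of this zero is that of $\det(tI-G_L)$.

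For an orthogonal map $U$ of $L$, the substitution $(G_L,b_L)\mapsto(UG_LU^T,Ub_L)$ preserves the joint law and the determinant, and replaces $x$ by $Ux$. So the law of $x$, given the sign, is orthogonally invariant. Given $(G_L,b_L)$, the $L^\perp$-component of $b+Gx$ is a centered isotropic Gaussian vector. By Lemma 2.4(iii), the cell therefore contains a zero of positive sign with probability $\pi_E(1-S_k(t)/2)$. This also holds for $k=0$. Summing over the faces proves (3.4).

Suppose that $\Lambda<t$. For $0\le s\le1$, the positively homogeneous map $z\mapsto z-st^{-1}GPz$ vanishes only at the origin. Indeed, any other zero would have $s>0$ and $Pz\neq0$, and would make $t/s$ a $Q$-eigenvalue. By homotopy invariance, $H_b$ has degree one on all large balls, so $N^+\ge1$. Hence $\mathbb P(\Lambda<t)\le1-S(t)/2$, which completes the proof of (3.1).

*Statement* (a). Almost surely, if $\Lambda>t$ then $H$ has a nondegenerate zero with $\|Pz\|>t$. Fix such a matrix $G$, and let $b,\widehat x$ be arbitrary. By Lemma 2.2(iii), for all large $\rho$ the equation

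$$H(z)=\rho^{-1}\big(b+(\|Pz\|-t)\widehat x\big)$$

has a solution with $\alpha:=\|Pz\|-t>0$. Put $x=\rho Pz/\|Pz\|$. Then $\|x\|=\rho$ and

$$-(Mx-b)+\alpha(\widehat x-x)=\rho(z-Pz)\in N_Q(x).$$

These points form an exceptional family. □

*Remark 3.1* For $Q=R^n$, the number $\Lambda$ is the largest real eigenvalue of $G$, whose limiting behaviour was studied in [15]. The count leading to (3.4) is in the spirit of the sign-invariance arguments used for random complementarity problems, as in [18].

An exceptional family does not prevent solvability, so Theorem 3.1 leaves room for a better existence theorem below $\omega$. The next result limits that room, and also gives uniqueness above $\omega$.

**Theorem 3.2** *Let $b\in Q\cap Q^+$ be a unit vector, let $\mu=\langle b,m\rangle$, and let $N$ be the number of solutions of (1.2). Then $\mu>0$, and for every $t>0$,*

$$\mathbb EN\le1-S(t)+\eta,\qquad\text{where }\ \eta=\frac{32}{\mu}\Big(1+\frac{\omega}{1+|t-\omega|}\Big). \tag{3.5}$$

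*Consequently,*

$$\mathbb P(N\ne0)\le\eta+e^{-(t-\omega)^2/2}\quad\text{if }t\le\omega, \tag{3.6}$$

$$\mathbb P(N\ne1)\le\eta+5e^{-(t-\omega)^2/2}\quad\text{if }t\ge\omega. \tag{3.7}$$

*Proof* For $a\ge0$ define

$$f(a)=\|P(g+ab)\|,\qquad\gamma(a)=\langle b,P(g+ab)\rangle .$$

The function $f$ is convex, and $f^2/2$ has the continuous nondecreasing derivative $\gamma$. Since $b\in Q^+$ and $b\in Q$, respectively,

$$\gamma(a)\ge0,\qquad\gamma(a)\ge\langle b,g\rangle+a. \tag{3.8}$$

In particular $f$ is nondecreasing, and $\mu=\mathbb E\gamma(0)\ge1/\sqrt{2\pi}$.

It suffices to prove (3.5) for polyhedral $Q$. Indeed, take $b$ as the first generator of the cones $Q_j$, so that $b\in Q_j\cap Q_j^+$. The solutions of (1.2) correspond to the zeros of (3.3), and these satisfy $Pz\ne0$ because $Pb\ne0$. Thus Lemma 2.2(ii),(iii) and Fatou's lemma allow us to pass to the limit.

*Step 1: counting the solutions.* Almost surely all zeros of (3.3) lie in open cells. Write a solution as $x=u/a$, with $\|u\|=1$ and $a>0$. The solutions belonging to a face $E$ of dimension $k\ge1$ correspond to the zeros of

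$$\Psi(u,v,a)=tu+v-ab-Gu$$

on the $n$-dimensional manifold

$$U_E=\{u\in\operatorname{ri}E:\|u\|=1\}\times\operatorname{ri}E'\times(0,\infty).$$

The derivative of $\Psi$ is $(\dot u,\dot v,\dot a)\mapsto(tI-G)\dot u+\dot v-\dot ab$, where $\dot u\in L\cap u^\perp$ and $\dot v\in L^\perp$. It is independent of $Gu$.

If $b_L=0$, this derivative is singular. Otherwise $|\det D\Psi|$ is $\|b_L\|$ times the absolute determinant of the map $L\cap u^\perp\to L\cap b_L^\perp$ obtained by applying $tI-G$ and projecting orthogonally. For $k\ge2$, the orthogonal projection between these two spaces has singular values $c,1,\dots,1$, where $c=\langle b,u\rangle/\|b_L\|\in[0,1]$. For $k=1$ we have $c=1$. By orthogonal invariance and Lemma 2.4(ii),

$$\mathbb E|\det D\Psi|=t^{k-1}\|b_L\|D_k(c,t)\le t^{k-1}\big(\langle b,u\rangle+4R_k(t)\big).$$

Lemma 2.3 now gives $\mathbb EN\le T_1+4T_2$, where

$$T_1=\sum_E\int_{U_E}\varphi(tu+v-ab)\,t^{k-1}\langle b,u\rangle\,du\,dv\,da,$$

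$$T_2=\sum_E\int_{U_E}\varphi(tu+v-ab)\,t^{k-1}R_k(t)\,du\,dv\,da,$$

and the sums run over the faces of dimension $k\geq 1$.

*Step 2: the term $T_1$.* The factor $t^{k-1}\langle b,u\rangle$ is the Jacobian of $(u,v,a)\mapsto tu+v-ab$. By the area formula, $T_1$ is the expected number of tuples $(E,u,v,a)$ with $g+ab=tu+v$ and $\langle b,u\rangle>0$.

Such a tuple is determined by $a$, and satisfies $f(a)=t$ and $f'(a)=\langle b,u\rangle>0$. Since $f$ is nondecreasing, there is at most one such tuple, and there is none if $f(0)>t$. Hence

$$T_1\le1-S(t). \tag{3.9}$$

*Step 3: removing the faces from $T_2$.* We have

$$t^{k-1}R_k(t)=\int_t^\infty r^{k-1}e^{-(r^2-t^2)/2}\,dr .$$

Since $u\perp v$, we also have

$$\varphi(tu+v-ab)\,e^{-(r^2-t^2)/2}=\varphi(ru+v-ab)\,e^{-a\langle b,u\rangle(r-t)} .$$

The measure $r^{k-1}dr\,du\,dv$ is Lebesgue measure in the variable $w=ru+v$, and $Pw=ru$. We sum over the cells and, for each fixed $a$, substitute $w=g+ab$. Then $r=f(a)$ and $\langle b,u\rangle=f'(a)$, so

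$$T_2=\mathbb E\int_0^\infty\mathbf 1_{\{f(a)>t\}}\,e^{-af'(a)(f(a)-t)}\,da. \tag{3.10}$$

*Step 4: estimating (3.10).* Put $a_1=\mu/2-\langle b,g\rangle$ if $\gamma(0)<\mu/2$, and $a_1=0$ otherwise. By (3.8) and the monotonicity of $\gamma$, we have $a_1\ge0$ and $\gamma\ge\mu/2$ on $[a_1,\infty)$. The variable $\gamma(0)$ is a 1-Lipschitz function of $g$ with mean $\mu$. So (2.2) and the Cauchy–Schwarz inequality give

$$\mathbb Ea_1\le(1+\mu^2/4)^{1/2}e^{-\mu^2/16}\le\mu^{-1}(1+\mu^2/2)e^{-\mu^2/16}\le4/\mu .$$

The integrand in (3.10) is at most one, so the interval $[0,a_1]$ contributes at most $4/\mu$ to $T_2$.

Let $f_0=f(0)$ and $\Delta=|f_0-t|$. On $[a_1,\infty)$ we have $f'\ge\mu/(2f)$, and convexity gives $af'(a)\ge f(a)-f_0$. Substituting $r=f(a)$, we bound the integral over $[a_1,\infty)$ by

$$\begin{aligned}\frac2\mu\int_{\max\{f_0,t\}}^\infty re^{-(r-f_0)(r-t)}dr&\le\frac2\mu\int_0^\infty(f_0+\Delta+s)e^{-s^2-\Delta s}ds\\&\le\frac2\mu\Big(1+f_0\min\{1,\Delta^{-1}\}\Big).\end{aligned}$$

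Let $\xi=|f_0-\omega|$. Then $\mathbb E\xi\le1$ by (2.2), and $1+|t-\omega|\le(1+\Delta)(1+\xi)$. Therefore

$$f_0\min\{1,\Delta^{-1}\}\le\xi+\frac{2\omega}{1+\Delta}\le\xi+\frac{2\omega(1+\xi)}{1+|t-\omega|}.$$

Taking expectations, we obtain

$$T_2\le\frac4\mu+\frac2\mu\Big(2+\frac{4\omega}{1+|t-\omega|}\Big)=\frac\eta4 .$$

Together with (3.9), this proves (3.5).

Inequality (3.6) follows from (3.5), Markov's inequality and (2.2). For (3.7), note that

$$\mathbb P(N\ge2)\le\mathbb EN-\mathbb P(N\ge1)\le\eta+\mathbb P(N=0).$$

By Theorem 3.1, $\mathbb P(N=0)\le\frac52e^{-(t-\omega)^2/2}$ when $t\ge\omega$, and (3.7) follows. □

**Corollary 3.1** *Consider a sequence of closed convex cones with $\|m\|\to\infty$. Take $b=m$ and $t=\theta\omega$, with $\theta>0$ fixed. The following statements hold with probability tending to one.*

(i) *If $\theta>1$, then (1.2) satisfies $(C_2)$ at every point and has exactly one solution.*

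(ii) *If $\theta<1$, then (1.2) has no solution.*

*The hypothesis $\|m\|\to\infty$ holds whenever $Q\subset Q^+$ and $\omega\to\infty$. In particular, it holds for all self-dual cones as $n\to\infty$.*

*Proof* We have $m\in Q$ and $m=\mathbb E(Pg-g)\in Q^+$. Multiplying $b$ by a positive number only rescales the solutions, so Theorem 3.2 applies with $\mu=\|m\|$. For $\theta\ne1$,

$$\eta\le\frac{32}{\|m\|}\Big(1+\frac1{|\theta-1|}\Big)\to0,\qquad|t-\omega|\ge|\theta-1|\,\|m\|\to\infty .$$

Now (i) and (ii) follow from Theorems 3.1 and 3.2.

If $Q\subset Q^+$, then $\langle x,Pg\rangle\ge\max\{0,\langle x,g\rangle\}$ for every $x\in Q$. Hence $\langle x,m\rangle\ge\|x\|/\sqrt{2\pi}$. Taking $x=Pg$ in this last inequality and averaging gives $\|m\|^2\ge\omega/\sqrt{2\pi}$.

If $Q=Q^+$, then $\|g\|^2=\|Pg\|^2+\|P(-g)\|^2$, so $\mathbb E\|Pg\|^2=n/2$. By (2.2), $n/2-1\le\omega^2\le n/2$. □

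*Remark 3.2* In the setting of Corollary 3.1, every sufficient condition for solvability fails with probability tending to one when $\theta<1$. Thus no weakening of $(C_2)$ can lower its threshold.

Some hypothesis on the cone is needed for this conclusion. For $Q=R^n$ we have $m=0$, and (1.2) is almost surely solvable for each $t$. For cones with bounded $\|m\|$, our results below the threshold give only the bound of Theorem 3.1: an exceptional family exists with probability at least $1/2-o(1)$ as $\omega-t\to\infty$.

**Corollary 3.2** *Let $Q=R^n_+$, $b=(1,\dots,1)$ and $t=\sqrt{n/2}+s_n>0$. As $n\to\infty$, the following statements hold with probability tending to one.*

(i) *If $s_n\to+\infty$, then (1.2) satisfies $(C_2)$ at every point, has no exceptional family, and has exactly one solution.*

(ii) *If $s_n\to-\infty$, then (1.2) has no solution, and has an exceptional family with respect to every point.*

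*Proof* For the unit vector $b/\sqrt n$ we have $\mu=\sqrt{n/(2\pi)}$. Also $\sqrt{n/2}-1\le\omega\le\sqrt{n/2}$. Hence $|t-\omega|\to\infty$ and

$$\eta\le32\sqrt{2\pi/n}+\frac{32\sqrt\pi}{1+|t-\omega|}\to0 .$$

Apply Theorems 3.1 and 3.2 and Lemma 2.1. □

*Remark 3.3* We justify the first two rows of the table in Section 1. Let $W=(G+G^T)/\sqrt{2n}$ and $t=\theta\sqrt n$. For unit vectors $u$,

$$\langle Mu,u\rangle=\sqrt n\,\big(\theta-\langle Wu,u\rangle/\sqrt2\big).$$

The largest eigenvalue of $W$ tends to $2$, which gives the threshold $\sqrt2$ for monotonicity. By [14], the maximum of $\langle Wu,u\rangle$ over nonnegative unit vectors tends to $\sqrt2$ in probability.

So for $\theta>1$ the matrix $M$ is strictly copositive with probability tending to one, and then $(C_1)$ holds with $y=0$. For $\theta<1$, with probability tending to one, some $u\ge0$ has $\langle Mu,u\rangle<0$. In that case $\langle M(su)-b,su-y\rangle\to-\infty$ as $s\to\infty$, uniformly for bounded $y$, and $(C_1)$ fails. Passing from $(C_1)$ to $(C_2)$ therefore gains exactly a factor $\sqrt2$, and by Corollary 3.2 no further gain is possible.

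*Remark 3.4* Consider the Lotka–Volterra system

$$\dot x_i=x_i\Big(1-x_i+\frac{(Gx)_i}{\theta\sqrt n}\Big),\qquad i=1,\dots,n .$$

An equilibrium $x\ge0$ is called saturated if the bracket is nonpositive whenever $x_i=0$. This is problem (1.2) on the orthant, with $t=\theta\sqrt n$ and $b=(t,\dots,t)$. By Corollary 3.2, with probability tending to one there is exactly one saturated equilibrium if $\theta>1/\sqrt2$, and none if $0<\theta<1/\sqrt2$. We make no claim about its dynamical stability.
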